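# The Optimal Cost of Privacy for In-Context Learning with Linear Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pretraining an attention model under differential privacy changes the predictions it makes in context. Bonnerjee et al. (2025) stated upper bounds on this change, the *cost of privacy*, for a linear attention head trained on linear regression prompts. We determine the smallest possible cost in their model up to absolute constants, including all logarithmic factors. The lower bound holds for every $(\varepsilon,\delta)$-private algorithm with $\varepsilon\le1$ and $\delta\le 1/N$, where $N$ is the number of prompts. A purely private algorithm attains it, so the optimal cost has no factor $\log(1/\delta)$. In the over-parameterized regime, the earlier rate $N^{-2}$ improves to the optimal $N^{-4}$. In fixed dimension the optimal rate is $\log^2(N\varepsilon^2)/(N\varepsilon)^2$, and we show that the previously stated rate $N^{-5/2}$ is impossible.

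## 1 Introduction

A pretrained transformer can solve a new prediction problem from a few examples placed in its prompt (Brown et al., 2020; Garg et al., 2022). The simplest model of such *in-context learning* (ICL) is one linear attention head pretrained on linear regression prompts (Zhang et al., 2024; Lu et al., 2024).

Pretraining data may be sensitive, and trained models can leak them (Carlini et al., 2021). *Differential privacy* (Dwork et al., 2006) limits this leakage by bounding the influence of each training prompt on the released weights.

Bonnerjee et al. (2025) asked how far the test prediction of a private head lies from that of the non-private ridge head. They gave upper bounds for one algorithm, a noisy gradient descent called `NoisyHead`, with the ridge parameter bounded away from zero. This leaves open how much of the error is forced by privacy itself.

### 1.1 Main Results

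We answer this question in the same model, with the same notion of privacy and the same ridge benchmark. There are $N$ training prompts, each with $L$ labeled examples in dimension $D$, and the ridge parameter is $\lambda$. For the range of $\lambda$ studied earlier, our result reads as follows.

**Theorem 1.1 (Informal).** *Let $\varepsilon\le 1$, $0\le\delta\le 1/N$, $\lambda\gtrsim1$ and $L\gtrsim\log N$, and let the noise variance be bounded. In the low-dimensional regime $D^2\le N\varepsilon^2$,*
$$\text{Optimal Cost of Privacy}\asymp\frac1{\lambda^2}\Big(\frac1L+\frac1D\Big)^2\,\frac{\log^2(eN\varepsilon^2/D^2)}{N^2\varepsilon^2}.$$
*In the high-dimensional regime $D^2\ge N\varepsilon^2$,*
$$\text{Optimal Cost of Privacy}\asymp\frac1{\lambda^2}\Big(\frac1L+\frac1D\Big)^2\,\frac1{ND^2}.$$

The formal statements are Theorems 4.1 and 4.2. Theorem 4.1 allows every prompt length, every noise level and much weaker regularization, including $\lambda=0$ once $N$ exceeds a constant multiple of $D^2$. The two regimes highlighted by Bonnerjee et al. compare as follows. Factors $\log N$ are omitted from the middle column only.

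| Regime | Stated by Bonnerjee et al. | Optimal cost |
|---|---|---|
| $N\asymp L^2\asymp D^2$, $\lambda\asymp N/D$ | $N^{-2}$ (at best $N^{-7/2}\varepsilon^{-2}\log\frac1\delta$ with more iterations) | $N^{-4}$ |
| $D=O(1)$, $L\asymp\sqrt N$, $\lambda\asymp1$, $N\varepsilon^2\ge2$ | $N^{-5/2}\varepsilon^{-2}\log\frac1\delta$ (false, by Proposition 4.2) | $(N\varepsilon)^{-2}\log^2(N\varepsilon^2)$ |

The paper makes three contributions.

**(1)** We give an $(\varepsilon,0)$-private algorithm with optimal cost (Algorithm 1). It takes at most one gradient step, and it clips the gradients separately along each test direction.

**(2)** We prove a matching lower bound under the fixed data distribution of the model. The main step shows that every accurate private algorithm behaves, with respect to a typical prompt, like one that adds independent noise.

**(3)** We correct the low-dimensional theory. No private algorithm has squared error $o(N^{-2})$ with probability $3/4$ (Proposition 4.2).

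### 1.2 Related literature and notations

The closest work is Bonnerjee et al. (2025). Our comparisons and theorem numbers refer to its April 2025 arXiv text; we have not compared with the later journal version. Wu et al. (2024) and Tang et al. (2024) protect the examples supplied at inference time, which is a different problem. For general least squares, Brown et al. (2024) approximate the empirical solution under $(\varepsilon,\delta)$-privacy when leverages and residuals are bounded. Their error carries a factor $\log(1/\delta)$.

Fingerprinting lower bounds (Bun et al., 2014; Steinke and Ullman, 2016; Cai et al., 2021) use worst-case data or an unknown parameter. Neither is available here, because the prompt distribution is fixed and known. We adapt their correlation argument when $N\lesssim D^2$. For larger $N$, our argument is an average-case relative of the reduction to oblivious noise of Bhaskara et al. (2012) and of the bounds for unbiased mechanisms of Nikolov and Tang (2023). It uses the familiar device of bounding mutual information by adding Gaussian noise (see Xiao and Devadas, 2023).

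Our algorithm builds on the exponential mechanism (McSherry and Talwar, 2007) and the $K$-norm mechanism (Hardt and Talwar, 2010). Scores based on one-dimensional projections appear in Kamath et al. (2020) and Hopkins et al. (2022), and nuclear-norm noise appears in d'Orsi and Novikov (2025).

#### 1.2.1 Notation

We identify $\mathbb R^{D\times D}$ with $\mathbb R^p$, where $p=D^2$. The Euclidean or Frobenius norm is $\|\cdot\|$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. For a random scalar, vector or matrix $V$ and real $j\ge2$, we put $\|V\|_j=(\mathbb E\|V\|^j)^{1/j}$. We write $a\wedge b=\min\{a,b\}$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ are absolute.

## 2 Problem Formulation

A prompt $E$ consists of pairs $(x_i,y_i)_{i\le L+1}$ with $y_i=w^\top x_i+\epsilon_i$. The features $x_i$ are uniform on $\mathbb S^{D-1}$, the task is $w\sim\mathcal N(0,I_D)$, and $\epsilon_i\sim\mathcal N(0,\tau^2)$. All these variables are independent. In the parametrization of Bonnerjee et al., a linear attention head with weights $\Gamma\in\mathbb R^{D\times D}$ predicts $y_{L+1}$ by $\langle\Gamma,Z\rangle$, where
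$$Z=x_{L+1}u^\top,\qquad u=\frac1L\sum_{i=1}^Ly_ix_i .$$
Given independent prompts $E_1,\dots,E_N$, the non-private benchmark is
$$\Gamma^\star=\arg\min_\Gamma\ \frac1N\sum_{k=1}^N\big(y_{k,L+1}-\langle\Gamma,Z_k\rangle\big)^2+\lambda\|\Gamma\|^2 .$$

Define
$$\nu=1+\tau^2,\qquad m=\frac\nu L+\frac{L-1}{LD},\qquad \mu=\frac m{D^2},\qquad\Lambda=\lambda+\mu .$$
Section A.1 shows that
$$\mathbb E\|Z\|^2=m,\qquad \mathbb E\langle A,Z\rangle^2=\mu\|A\|^2\quad\text{for all }A,\tag{2.1}$$
and that the population ridge solution is $\Gamma^\circ=\gamma I_D$ with $\gamma=1/(D^2\Lambda)$.

Thus $\Gamma^\circ$ is the best unregularized head multiplied by $\mu/\Lambda$. A ridge parameter $\lambda\gg\mu$ shrinks the head almost to zero, which is why we also treat small $\lambda$.

The contribution of one prompt to the gradient at $\Gamma^\circ$ is described by
$$r=y_{L+1}-\langle\Gamma^\circ,Z\rangle,\qquad g=rZ,\qquad b_j=\|g\|_j,\qquad b=b_2 .$$
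We assume $b>0$. Otherwise $\Gamma^\star=\Gamma^\circ$ and privacy is free.

## 3 Differentially Private Pretraining

**Definition 3.1.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-private if
$$\mathbb P[\mathcal M(\mathcal D)\in\mathcal B]\le e^\varepsilon\,\mathbb P[\mathcal M(\mathcal D')\in\mathcal B]+\delta$$
for every measurable $\mathcal B$ and all sequences $\mathcal D,\mathcal D'$ of $N$ prompts that differ in one prompt.

Two quantities govern both the algorithm and its cost:
$$q=1\wedge\frac{D^2}{N\varepsilon^2},\qquad \ell=2+\log\frac1q .$$
For a sufficiently large absolute constant $C_\star$, set
$$K=\max\Big\{1,\ \ell\wedge\frac D{100}\Big\},\qquad B=e^2b_\ell,\qquad\mathcal C=\frac{C_\star B\sqrt K}D,\qquad\beta=\frac\varepsilon{4\mathcal C},$$
$$\mathcal A=\{A:\ \|A\|\le1,\ \|A\|_{\rm op}\le K^{-1/2}\}.$$
Note that $K\asymp D\wedge\ell$. Let $\Pi_B$ project onto the Frobenius ball of radius $B$, and let $\mathtt{clip}$ project onto $[-\mathcal C,\mathcal C]$. Put $\tilde g=\Pi_B(g)$ and $\psi(A)=\mathbb E\,\mathtt{clip}\langle A,\tilde g\rangle$. The function $\psi$ does not depend on the training data.

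> **Algorithm 1** (One-step private pretraining).
>
> - If $q=1$, set $\hat S=0$.
> - Otherwise compute $\tilde g_1,\dots,\tilde g_N$ from the prompts. Draw $\hat S\in\mathbb R^{D\times D}$ from the density proportional to $e^{-\beta\,\mathsf s(T)}$, where
> $$\mathsf s(T)=\max_{A\in\mathcal A}\Big\{\langle A,T\rangle-\sum_{k=1}^N\big(\mathtt{clip}\langle A,\tilde g_k\rangle-\psi(A)\big)\Big\}.$$
>
> **Output:** $\hat\Gamma=\Gamma^\circ+\hat S/(N\Lambda)$.

We do not claim that this density can always be sampled efficiently. For $\delta>0$ there is a fast *Gaussian variant*, which replaces the draw by
$$\hat S=\sum_{k=1}^N(\tilde g_k-\mathbb E\tilde g)+\frac{4B\sqrt{\log(1.25/\delta)}}{\varepsilon}\,G,$$
with $G$ a standard Gaussian matrix. Given its tuning constants, this variant runs in time $O(NLD+ND^2)$.

**Theorem 3.2.** *Let $0<\varepsilon\le1$. Algorithm 1 is $(\varepsilon,0)$-private, and its Gaussian variant is $(\varepsilon,\delta)$-private.*

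The proof is in Section A.2. The initialization, thresholds and centering are tuned to the model of Section 2, but privacy holds for arbitrary prompts.

## 4 Cost of In-Context Differential Privacy

Let $Z$ come from an independent test prompt. By (2.1), the cost of privacy of an estimator $\hat\Gamma$ is
$$\operatorname{Cost}(\hat\Gamma):=\mathbb E\big(\langle\hat\Gamma,Z\rangle-\langle\Gamma^\star,Z\rangle\big)^2=\mu\,\mathbb E\|\hat\Gamma-\Gamma^\star\|^2 .$$
Write $\operatorname{Cost}^*$ for its infimum over all $(\varepsilon,\delta)$-private algorithms.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $N\ge2$, $L,D\ge1$, $\tau,\lambda\ge0$, $0<\varepsilon\le1$ and $0\le\delta\le1/N$. Suppose that*
$$\lambda\ge m/N\qquad\text{or}\qquad N\ge C_0D^2.\tag{4.1}$$
*Then*
$$\operatorname{Cost}^*\asymp\mathcal R:=\frac{\mu\,b_\ell^2}{N(\lambda+\mu)^2}\;q\,(D\wedge\ell).$$
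*More precisely:*

*(i) (Upper bound) Algorithm 1 has $\operatorname{Cost}(\hat\Gamma)\lesssim\mathcal R$. For each $\kappa\in(0,1)$, with probability at least $1-\kappa-e^{-N}$,*
$$\big(\langle\hat\Gamma,Z\rangle-\langle\Gamma^\star,Z\rangle\big)^2\lesssim\mathcal R\,\log^C(e/\kappa).$$
*The Gaussian variant satisfies both bounds with $D\wedge\ell$ replaced by $\log(1.25/\delta)$.*

*(ii) (Lower bound) Every $(\varepsilon,\delta)$-private algorithm has $\operatorname{Cost}(\hat\Gamma)\gtrsim\mathcal R$.*

The two parts are proved in Sections A.3 and A.4.

**Remark 4.1.** The rate is a product of four factors. The factor $\mu b^2/(N\Lambda^2)$ is the order of the sampling variance of the ridge prediction. The factor $q$ is the usual ratio of privacy noise to sampling noise. The factor $b_\ell^2/b^2$ is the price of rare prompts with large gradients. The last factor, $D\wedge\ell$, takes the place of the Gaussian mechanism's $\log(1/\delta)$. In particular, the fast variant is itself optimal whenever $\log(1/\delta)\lesssim D\wedge\ell$.

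Evaluating $b_\ell$ gives explicit rates (Section A.5).

**Theorem 4.2.** *In the setting of Theorem 4.1, fix $c_0>0$. Assume that $L\ge c_0\ell$, and that $\lambda\ge c_0\mu$ or $\tau\ge c_0$. Then the following hold, with constants depending only on $c_0$.*

*(i) (Low-dimensional setting) If $D^2\le N\varepsilon^2$, then*
$$\operatorname{Cost}^*\asymp\frac{\nu m^2}{(\lambda+\mu)^2}\cdot\frac{\log^2(eN\varepsilon^2/D^2)}{N^2\varepsilon^2}.$$

*(ii) (High-dimensional setting) If $D^2\ge N\varepsilon^2$, then*
$$\operatorname{Cost}^*\asymp\frac{\nu m^2}{(\lambda+\mu)^2}\cdot\frac1{ND^2}.$$

**Remark 4.2.** For $L\lesssim D$, both rates are at most of order $\nu^3\ell^2/(L\lambda N\varepsilon)^2$. This is smaller than the noise term in Theorem 4.2(ii) of Bonnerjee et al. by a factor of order at least $D\log(1/\delta)$. In case (ii), Algorithm 1 returns its initialization. The lower bound then says that no private use of the data gains more than a constant factor.

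**Proposition 4.1.** *Suppose $N\asymp L^2\asymp D^2$, $\tau\lesssim1$ and $\lambda\ge m/N$. Then $\operatorname{Cost}^*\asymp\lambda^{-2}N^{-3}$ for all $\varepsilon\le1$ and $\delta\le1/N$. In particular, $\operatorname{Cost}^*\asymp N^{-4}$ when $\lambda\asymp N/D$, and $\operatorname{Cost}^*\asymp1$ when $\lambda\asymp\mu$.*

This is also proved in Section A.5. The small cost at $\lambda\asymp N/D$ therefore comes from heavy shrinkage.

In fixed dimension, Theorem 4.2(i) can exceed the bound stated by Bonnerjee et al. Their bound is stated in probability, so we add a lower bound of the same kind (Section A.6).

**Proposition 4.2.** *Fix $D$, $\tau$ and $\lambda>0$. Let $N,L\to\infty$ with $\varepsilon\le1$ and $\delta\to0$. For any $(\varepsilon,\delta)$-private estimators and any $t_N=o(1/N)$,*
$$\liminf\ \mathbb P\big(|\langle\hat\Gamma-\Gamma^\star,Z\rangle|>t_N\big)\ge\frac1{1+e}>\frac14 .$$

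**Remark 4.3.** Take $D$ to be a large constant, $L\asymp\sqrt N$, $\varepsilon=1$ and $\delta=1/N$. Theorem 4.2(i) of Bonnerjee et al. then asserts squared error $O(N^{-5/2}\log^{11}N)$ with probability close to one, which Proposition 4.2 rules out. Their proof bounds $\|\sum_iy_ix_i\|$ by $\max_i|y_i|\cdot\|\sum_ix_i\|$ and concludes that $\|Z\|$ is roughly $L^{-1/2}$. That inequality fails, and (2.1) gives $\mathbb E\|Z\|^2\ge1/D$ for every $L$.

**Remark 4.4.** If $\lambda\gtrsim m$ and $\delta>0$, the rate of Theorem 4.2(i) can be reached up to logarithms without using $\Gamma^\circ$ or $\psi$. Clip each query label at $t\sqrt\nu$ and project each $Z_k$ to radius $t\sqrt m$, where $t=C\log^C(eN)$. By Lemma A.1, this changes nothing with probability at least $1-1/N$. The resulting ridge solution has norm at most $t^2\sqrt{\nu m}/\lambda$, so by (A.10) its sensitivity is $O(t^4\sqrt{\nu m}/(N\lambda))$. On the same event, Gaussian output perturbation has conditional cost $O(\nu m^2t^8\log(1/\delta)/(\lambda N\varepsilon)^2)$.

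## 5 Conclusion

We have determined the cost of privacy for a linear attention head up to absolute constants. One private gradient step from the population solution suffices, and pure privacy has the same rate as approximate privacy with $\delta\le1/N$. Our results do not cover $\varepsilon>1$, or the nearly unregularized range in which both $\lambda<m/N$ and $N<C_0D^2$. It also remains open whether a polynomial-time algorithm attains the optimal rate in every regime.

## A Theoretical Details

The auxiliary lemmas are collected in Section A.7. They rely only on Section A.1.

### A.1 Choice of parameters

For a single prompt, write $x=x_{L+1}$, $\omega=u/\|u\|$, $X=(x_1,\dots,x_{L+1})$, $\hat\Sigma=L^{-1}\sum_{i\le L}x_ix_i^\top$ and $n=L\wedge D$. The definition of $m$ gives $m/2\le 1/n+\tau^2/L\le m$. We use two facts repeatedly.

**(F1)** Given $X$, the pair $(r,u)$ is centered Gaussian, and $\operatorname{Cov}(u\mid X)=\hat\Sigma^2+\tau^2\hat\Sigma/L$. Since $\hat\Sigma$ has trace $1$ and rank at most $n$, this covariance has rank at most $n$ and trace at least $m/2$.

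**(F2)** Rotating $w$ and all features together preserves the law of the prompt. Hence $x$, $\omega$ and $\|u\|$ are independent, and $\omega$ is uniform on the sphere. Moreover $g=\pm\|g\|\,x\omega^\top$, and $OgO^\top$ has the law of $g$ for each orthogonal $O$.

We have $\mathbb Ey_1^2=\nu$ and $\mathbb E[y_1y_2\,x_1^\top x_2]=\mathbb E(x_1^\top x_2)^2=1/D$. Thus $\mathbb E\|u\|^2=m$, and (F2) gives (2.1). Also $\mathbb E[y_{L+1}Z]=D^{-2}I_D$. This identifies $\Gamma^\circ$ and shows that $\mathbb Eg=\lambda\Gamma^\circ$.

With $z_k=\operatorname{vec}(Z_k)$, put
$$\xi_k=g_k-\mathbb Eg,\qquad S=\sum_k\xi_k,\qquad M=N\lambda I+\sum_kz_kz_k^\top,\qquad U=(M-N\Lambda I)S .$$
The normal equations give
$$\Gamma^\star-\Gamma^\circ=M^{-1}S,\qquad N\Lambda(\Gamma^\star-\Gamma^\circ)=S-M^{-1}U.\tag{A.1}$$
This explains the step size $1/(N\Lambda)$: the matrix $\hat S$ is a private estimate of $S$.

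### A.2 Proof of Theorem 3.2

Replacing one prompt changes $\mathsf s(T)$ by at most $2\mathcal C$, for every $T$. The function $e^{-\beta\mathsf s}$ is integrable, because $\mathsf s$ differs from a norm by a bounded amount. This function and its integral each change by a factor of at most $e^{2\beta\mathcal C}=e^{\varepsilon/2}$. So the density changes by a factor of at most $e^\varepsilon$.

In the Gaussian variant, the sum has sensitivity $2B$. For $\varepsilon'<1$, Gaussian noise of standard deviation greater than $2B\sqrt{2\log(1.25/\delta)}/\varepsilon'$ gives $(\varepsilon',\delta)$-privacy (Dwork and Roth, 2014, Theorem A.1). Take $\varepsilon'=0.9\varepsilon$. ∎

### A.3 Proof of Theorem 4.1(i)

We first show that
$$\|\hat S-S\|_j\lesssim j^C\sqrt{NqK}\;b_\ell\qquad(j\ge2).\tag{A.2}$$
If $q=1$, this follows from $\|S\|_2\le\sqrt N\,b$ and Lemma A.1. So let $q<1$, which means $Nq=p/\varepsilon^2\ge1$. Put $\tilde S=\sum_k(\tilde g_k-\mathbb E\tilde g)$.

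*Step 1: projection.* Markov's inequality gives $\mathbb P(\|g\|>B)\le e^{-2\ell}\le q^2$. By Cauchy–Schwarz, $\mathbb E\|g-\tilde g\|^j\le q\,b_{2j}^j$. Independent centered vectors $V_k$ satisfy (Pinelis, 1994)
$$\Big\|\sum_k V_k\Big\|_j\lesssim\sqrt j\Big(\sum_k\|V_k\|_2^2\Big)^{1/2}+j\Big(\sum_k\|V_k\|_j^j\Big)^{1/j}.$$
Together with Lemma A.1, this yields
$$\|S-\tilde S\|_j\lesssim\sqrt{jNq}\,b_4+j(Nq)^{1/j}b_{2j}\lesssim j^C\sqrt{Nq}\,b.\tag{A.3}$$

*Step 2: clipping.* By (F2), $|\langle A,\tilde g\rangle|\le B|x^\top A\omega|$. We claim that
$$\mathbb P(|\langle A,\tilde g\rangle|>\mathcal C)\le q^2\qquad\text{for all }A\in\mathcal A .$$
If $\ell\le D/100$, then $K=\ell$, and Lemma A.2(a) gives $\|x^\top A\omega\|_{2\ell}\lesssim\sqrt K/D$. The claim follows from Markov's inequality when $C_\star$ is large. If $\ell>D/100$, then $K\ge D/100$. In that case $|x^\top A\omega|\le K^{-1/2}\le100\sqrt K/D$, so the probability is zero.

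Let $\phi(t)=t-\mathtt{clip}(t)$, and define
$$Y_A=\sum_k\big(\phi(\langle A,\tilde g_k\rangle)-\mathbb E\phi(\langle A,\tilde g\rangle)\big),\qquad\Xi=\max_{A\in\mathcal A}|Y_A| .$$
The function $\phi$ is $1$-Lipschitz and vanishes on $[-\mathcal C,\mathcal C]$. For $A,A'\in\mathcal A$ and integers $i\ge2$, the claim, Cauchy–Schwarz and Lemma A.2(a) give
$$\mathbb E\big|\phi(\langle A,\tilde g\rangle)-\phi(\langle A',\tilde g\rangle)\big|^i\le\sqrt2\,q\,\|\langle A-A',\tilde g\rangle\|_{2i}^i\le q\,i!\Big(\frac{CB\|A-A'\|}D\Big)^i .$$
By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|Y_A-Y_{A'}|\lesssim\frac BD\,\|A-A'\|\,\big(\sqrt{Nqt}+t\big).$$

Take $2^{-i}$-nets $\mathcal N_i\subset\mathcal A$ of size at most $(3\cdot2^i)^p$, with $\mathcal N_0=\{0\}$. Apply the last bound, with $C(i+1)(p+t)$ in place of $t$, to all pairs in $\mathcal N_i\times\mathcal N_{i+1}$ at distance at most $2^{1-i}$. The process $Y$ is continuous and $Y_0=0$. A union bound and summation over $i$ therefore give
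$$\Xi\lesssim\frac BD\big(\sqrt{Nq(p+t)}+p+t\big)$$
with probability at least $1-e^{-t}$. Since $\sqrt{Nqp}=p/\varepsilon\ge p$, it follows that
$$\|\Xi\|_j\lesssim jBD/\varepsilon.\tag{A.4}$$

*Step 3: sampling.* Let $\|T\|_{(K)}=\max_{A\in\mathcal A}\langle A,T\rangle$. The sum in the definition of $\mathsf s$ equals $\langle A,\tilde S\rangle-Y_A$. Hence
$$\big|\mathsf s(T)-\|T-\tilde S\|_{(K)}\big|\le\Xi .$$
Given the data, the density of $\beta(\hat S-\tilde S)$ is therefore at most $e^{2\beta\Xi}$ times the density in Lemma A.4. That lemma and Markov's inequality show that, with conditional probability at least $1-e^{-t}$,
$$\|\hat S-\tilde S\|\le4\sqrt K\,\Xi+\frac{Cp+2\sqrt K\,t}\beta .$$
Now $\sqrt K\le p$ and $p/\beta\asymp\sqrt K\,BD/\varepsilon\asymp\sqrt{NqK}\,b_\ell$. Combining this with (A.3) and (A.4) proves (A.2).

For the Gaussian variant, $\|\hat S-\tilde S\|_j\lesssim\sqrt{j\log(1.25/\delta)}\,BD/\varepsilon$. So (A.2) holds with $\log(1.25/\delta)$ in place of $K$, and the next step is unchanged.

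*Step 4: conclusion.* Let $J=N\Lambda\|M^{-1}\|_{\rm op}$. By (A.1),
$$N\Lambda\|\hat\Gamma-\Gamma^\star\|\le\|\hat S-S\|+J\,\frac{\|U\|}{N\Lambda}.$$
Since $N\wedge p\le Nq$, Lemmas A.1 and A.3 give $\|U\|_j/(N\Lambda)\lesssim j^C\sqrt{Nq}\,b$ and $\|J\|_4\lesssim1$. Hölder's inequality and (A.2) now yield
$$\operatorname{Cost}(\hat\Gamma)\lesssim\frac{\mu\,NqK\,b_\ell^2}{(N\Lambda)^2}\asymp\mathcal R .$$

By Lemma A.1 and (2.1), $\|\langle A,Z\rangle\|_j\le j^C\sqrt\mu\,\|A\|$. Consequently
$$\big\|\langle\hat\Gamma-\Gamma^\star,Z\rangle\,\mathbf 1\{J\le C\}\big\|_j\lesssim j^C\sqrt{\mathcal R}.$$
Apply Markov's inequality with $j=2\log(e/\kappa)$, and use $\mathbb P(J>C)\le e^{-N}$ from Lemma A.3. ∎

### A.4 Proof of Theorem 4.1(ii)

Steps 1–3 prove the following statement. There is an absolute $q_0\in(0,1)$ such that, if $q\le q_0$, every $(\varepsilon,\delta)$-private $\hat S$ satisfies
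$$\mathbb E\|\hat S-S\|^2\gtrsim Nq\,b_\ell^2\,(D\wedge\ell).\tag{A.5}$$
In these steps $Nq=p/\varepsilon^2$. Steps 4 and 5 treat the ridge solution.

*Step 1: reduction to additive noise.* Let $P$ be the orthogonal projection onto a subspace $\mathbb V\subset\mathbb R^{D\times D}$ of dimension $d$. Suppose that $\sigma>0$ satisfies
$$\mathbb E\|\hat S-S\|^2\le d\sigma^2.\tag{A.6}$$
Put $W_0=P(\hat S-S)$ and $W=W_0+\sigma G$, where $G$ is an independent standard Gaussian vector in $\mathbb V$. Then $\mathbb E\|W\|^2\le2d\sigma^2$. Let $Q$ be the law of $W$.

Because the prompts are independent, mutual information satisfies
$$\sum_kI(W;E_k)\le I(W;E_1,\dots,E_N)\le I(W;W_0)\le\frac{\mathbb E\|W_0\|^2}{2\sigma^2}\le\frac d2 .$$
Fix $k$ with $I(W;E_k)\le d/(2N)$. Let $Q_E$ be the law of $W$ given $E_k=E$, and let $v(E)$ be its total variation distance from $Q$. Pinsker's inequality gives
$$\mathbb E\,v(E)\le\sqrt{d/(4N)}\le\varepsilon\sqrt q/2 .$$

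The variable $W+P\xi_k=P(\hat S-\sum_{i\ne k}\xi_i)+\sigma G$ is an $(\varepsilon,\delta)$-private function of $E_k$. This holds for fixed values of the other prompts, and so also after averaging over them. Thus any two prompts $E,E'$, with $h=P(g'-g)$, satisfy
$$Q_E(\mathcal B+h)\le e^\varepsilon Q_{E'}(\mathcal B)+\delta$$
for all Borel sets $\mathcal B$. It follows that
$$Q(\mathcal B+h)\le e^\varepsilon Q(\mathcal B)+\eta\quad\text{for all }\mathcal B,\qquad\eta:=\delta+v(E)+e^\varepsilon v(E').\tag{A.7}$$

From now on, $E$ and $E'$ are independent random prompts, independent of $W$. Since $\delta\le1/N\le\varepsilon\sqrt q$, we have $\mathbb E\eta\le3\varepsilon\sqrt q$.

*Step 2: large $D$.* Let $D\ge2$, and take $\mathbb V$ to be the symmetric matrices of trace zero, so that $d\ge D^2/2$. Let $f$ be the density of $W$. Its score is
$$A:=\nabla\log f(W)=-\mathbb E[G\mid W]/\sigma .$$
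For fixed $h$, Jensen's inequality gives
$$\frac{f(W+h)}{f(W)}=\mathbb E\Big[e^{-\langle G,h\rangle/\sigma-\|h\|^2/(2\sigma^2)}\,\Big|\,W\Big]\ge e^{\langle A,h\rangle-\|h\|^2/(2\sigma^2)} .$$
Apply (A.7) to $\mathcal B_h=\{T:f(T+h)\ge e^{2\varepsilon}f(T)\}$. Since $Q(\mathcal B_h+h)\ge e^{2\varepsilon}Q(\mathcal B_h)$, we get $\varepsilon Q(\mathcal B_h)\le\eta$. Averaging over $E,E'$ yields
$$\mathbb P\Big(\langle A,h\rangle-\frac{\|h\|^2}{2\sigma^2}\ge2\varepsilon\Big)\le3\sqrt q.\tag{A.8}$$

We now bound this probability from below. We have $\mathbb E\langle-A,W\rangle=\mathbb E\langle G,W\rangle/\sigma=d$, so Cauchy–Schwarz gives $\mathbb E\|A\|^2\ge d/(2\sigma^2)$. Jensen's inequality gives $\mathbb E\|A\|^4\le3d^2/\sigma^4$. By the Paley–Zygmund inequality,
$$\mathbb P\big(\|A\|^2\ge d/(4\sigma^2)\big)\ge1/48 .$$

Condition on $A$. The variable $\langle A,h\rangle=\langle A,g'-g\rangle$ is symmetric. By (F2), $\mathbb E\langle A,g'\rangle=0$, so the $j$-th moment of $|\langle A,h\rangle|$ is at least that of $|\langle A,g\rangle|$. Lemmas A.1 and A.2(c) therefore provide absolute constants $c_1,C_1$ such that, unconditionally and for all $j\ge2$,
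$$\mathbb P\big(\langle A,h\rangle\ge c_1b_j\sqrt{j\wedge D}/\sigma\big)\ge2e^{-C_1j},\qquad\mathbb P\big(\|g\|\ge b_j/2\big)\ge2e^{-C_1j}.\tag{A.9}$$
The second bound uses only Lemma A.1, so it also holds for $D=1$. Markov's inequality gives $\mathbb P(\|h\|>2e^{C_1}b_j)\le e^{-C_1j}$.

Set
$$j=\frac{\log(1/q)}{4C_1},\qquad D_0=\max\Big\{2,\frac{18e^{2C_1}}{c_1^2}\Big\}.$$
Choose $q_0$ so small that $q\le q_0$ implies $j\ge D_0$, $b_j\ge8b$ and $q^{1/4}>300\sqrt q$. The second requirement can be met by Lemma A.2(b). Then $j\asymp\ell$, and $b_j\asymp b_\ell$ by Lemma A.1.

Let $D\ge D_0$, and suppose that (A.6) holds with $\sigma=c_1b_j\sqrt{j\wedge D}/(3\varepsilon)$. With probability at least $e^{-C_1j}=q^{1/4}$, we then have both
$$\langle A,h\rangle\ge3\varepsilon\qquad\text{and}\qquad\frac{\|h\|^2}{2\sigma^2}\le\frac{D_0\,\varepsilon^2}{j\wedge D}\le\varepsilon .$$
This contradicts (A.8). Hence $\mathbb E\|\hat S-S\|^2>d\sigma^2$, which is (A.5).

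*Step 3: $D<D_0$.* Take $\mathbb V=\mathbb R^{D\times D}$, the same $j$, and any $\sigma$ satisfying (A.6). By (A.9) and Chebyshev's inequality, the event $\{\|g'\|\ge b_j/2,\ \|g\|\le2b\}$ has probability at least $q^{1/4}$. Also $\mathbb P(\eta>\varepsilon/100)\le300\sqrt q$. So some pair $E,E'$ has $\|h\|\ge b_j/4$ and $\eta\le\varepsilon/100$.

Apply (A.7) for this pair to half-spaces with normal $h$. Each half-open slab with that normal and width $\|h\|$ has $Q$-mass at most
$$1-e^{-\varepsilon}+\eta\le0.65\wedge1.01\varepsilon .$$
The ball of radius $3\sigma\sqrt{2d}$ has mass at least $8/9$. It is covered by at most $1+6\sigma\sqrt{2d}/\|h\|$ such slabs. Therefore
$$\frac89\le0.65+1.01\,\varepsilon\,\frac{6\sigma\sqrt{2d}}{\|h\|},$$
so $d\sigma^2\gtrsim b_j^2/\varepsilon^2$. This holds for every $\sigma$ satisfying (A.6). Since $D$ is bounded, (A.5) follows.

*Step 4: the ridge solution for $N\ge C_0p$.* Take $C_0\ge\max\{192,1/q_0\}$. Then (A.5) also holds for $q>q_0$, with a constant that does not depend on $C_0$. Indeed, in that case $\hat S$ is $(\varepsilon',\delta)$-private for $\varepsilon'=\sqrt{p/(Nq_0)}\in(\varepsilon,1]$, and we apply (A.5) at $\varepsilon'$.

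Given a private $\hat\Gamma$, put $\hat S=N\Lambda(\hat\Gamma-\Gamma^\circ)$. Lemmas A.1 and A.3 give $\|M^{-1}U\|_2\le\|J\|_4\|U\|_4/(N\Lambda)\lesssim\sqrt p\,b$. By (A.1),
$$N\Lambda\|\hat\Gamma-\Gamma^\star\|_2\ge c\sqrt{Nq(D\wedge\ell)}\;b_\ell-C\sqrt p\;b .$$
The function $t(2+\log(1/t))$ increases on $(0,1]$, and $q\ge p/N$. So Lemma A.2(b) gives
$$Nq\,b_\ell^2\gtrsim Nq\,\ell\,b^2\ge p\,b^2\log C_0 .$$
For a large absolute $C_0$, the subtracted term is at most half of the first term. Thus $\operatorname{Cost}(\hat\Gamma)\gtrsim\mathcal R$.

*Step 5: the ridge solution for $N<C_0p$.* Now $q\asymp1$, so $\mathcal R\asymp\mu b^2/(N\Lambda^2)$. Also $m\le N\lambda$, by (4.1). Let $\mathcal E=\mathbb E\|\hat\Gamma-\Gamma^\star\|^2$, which we may assume is finite. We bound $\mathbb E\langle\Gamma^\star,S\rangle$ from both sides.

Lemma A.2(b) gives $\mathbb E\|S\|^2\asymp Nb^2$. Lemma A.3 gives
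$$\mathbb E\langle S,MS\rangle=N\Lambda\,\mathbb E\|S\|^2+\mathbb E\langle S,U\rangle\lesssim N^2\Lambda b^2 .$$
By (A.1) and Cauchy–Schwarz,
$$\mathbb E\langle\Gamma^\star,S\rangle=\mathbb E\langle S,M^{-1}S\rangle\ge\frac{(\mathbb E\|S\|^2)^2}{\mathbb E\langle S,MS\rangle}\gtrsim\frac{b^2}\Lambda .$$

For the other direction, replace $E_k$ by an independent copy, and mark the resulting objects by primes. Given both data sets, let $\pi$ and $\pi'$ be the laws of $\hat\Gamma$ and $\hat\Gamma'$. By privacy, the measure $(\pi-e^\varepsilon\pi')_+\le\pi$ has mass at most $\delta$. Hence $\pi\wedge\pi'$ has mass at least $e^{-\varepsilon}(1-\delta)\ge1/(2e)$. Integrate the inequality
$$\|\Gamma^\star-\Gamma^{\star\prime}\|^2\le2\|\Gamma-\Gamma^\star\|^2+2\|\Gamma-\Gamma^{\star\prime}\|^2$$
against $\pi\wedge\pi'$ and take expectations. This gives $\mathbb E\|\Gamma^\star-\Gamma^{\star\prime}\|^2\lesssim\mathcal E$, and so $\mathbb E\|\hat\Gamma-\Gamma^{\star\prime}\|^2\lesssim\mathcal E$.

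The variable $\xi_k$ is centered and independent of $(\hat\Gamma',\Gamma^{\star\prime})$. Using $\pi\le e^\varepsilon\pi'+(\pi-e^\varepsilon\pi')_+$, Cauchy–Schwarz and Lemma A.2(a), we obtain
$$\begin{aligned}\mathbb E\langle\hat\Gamma,\xi_k\rangle=\mathbb E\langle\hat\Gamma-\Gamma^{\star\prime},\xi_k\rangle&\le e\,\mathbb E|\langle\hat\Gamma'-\Gamma^{\star\prime},\xi_k\rangle|+\sqrt\delta\;b\,\|\hat\Gamma-\Gamma^{\star\prime}\|_2\\&\lesssim b\sqrt{\mathcal E}\Big(\frac1D+\sqrt\delta\Big)\lesssim b\sqrt{\mathcal E/N}.\end{aligned}$$
Sum over $k$, and add the bound $\mathbb E\langle\Gamma^\star-\hat\Gamma,S\rangle\le b\sqrt{N\mathcal E}$. The result is $\mathbb E\langle\Gamma^\star,S\rangle\lesssim b\sqrt{N\mathcal E}$. Comparing the two directions gives $\mathcal E\gtrsim b^2/(N\Lambda^2)$, as required. ∎

### A.5 Proofs of Theorem 4.2 and Proposition 4.1

Constants here may depend on $c_0$. We show that
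$$b_\ell^2\asymp\nu m\,\ell\,(1+\ell/n).$$

*Upper bound.* Let $\varrho=n\|\hat\Sigma\|_{\rm op}\ge1$. The vectors $\sqrt D\,x_i$ are isotropic and sub-Gaussian. Hence $\|\hat\Sigma\|_{\rm op}\lesssim(L+D+t)/(LD)$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Theorem 4.6.1). As $\ell\lesssim L$, this gives $\|\varrho\|_{2\ell}\lesssim1$.

By (F1), $\operatorname{Cov}(u\mid X)$ has rank at most $n$ and operator norm at most $\varrho^2m/n$. Therefore $\|u\|_{2\ell}\lesssim\sqrt{m(1+\ell/n)}$. Since $\gamma\le1/m$ and $mn\ge1$, the conditional variance of $\gamma x^\top u$ is at most $\varrho^2$. So $\|r\|_{2\ell}\lesssim\sqrt{\nu\ell}$. Now use $b_\ell\le\|r\|_{2\ell}\|u\|_{2\ell}$.

*Lower bound.* Put $a=\gamma m=\mu/\Lambda$. Since $mD\ge1$,
$$\mathbb Er^2=\nu-\frac{2a-a^2}{mD}\ge\tau^2+(1-a)^2\gtrsim\nu .$$
Lemma A.2(b) then gives $b_\ell^2\gtrsim\nu m\ell$.

By (F1), given $X$, some unit projection of $u$ has variance at least $m/(2n)$. Up to sign, a product of two jointly Gaussian standard variables has the form $\theta\chi_1^2-(1-\theta)\chi_2^2$, with $\theta\in[1/2,1]$ and $\chi_1,\chi_2$ independent standard normal. Restricting to $\{|\chi_2|\le1,\ |\chi_1|\ge2\}$ shows that its $L_\ell$ norm is $\gtrsim\ell$. Apply this to $r$ and that projection, and average over $X$ with Jensen's inequality. We get $b_\ell^2\gtrsim\ell^2\,\mathbb Er^2\,m/n$, which completes the estimate of $b_\ell$.

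Since $\ell\lesssim L$, we have $(D\wedge\ell)(1+\ell/n)\asymp(D\wedge\ell)(1+\ell/D)\asymp\ell$. Hence
$$\mathcal R\asymp\frac{\nu m^2}{\Lambda^2}\cdot\frac{q\,\ell^2}{ND^2},$$
which gives both parts of Theorem 4.2.

In Proposition 4.1 we have $q\asymp\ell\asymp1$, $m\asymp N^{-1/2}$ and $\mu\asymp m/N\asymp N^{-3/2}$. Thus $\Lambda\asymp\lambda$, and the last display is of order $\lambda^{-2}N^{-3}$. ∎

### A.6 Proof of Proposition 4.2

Replace $E_1$ by an independent copy, and again use primes. Subtracting the two sets of normal equations gives
$$M'(\Gamma^\star-\Gamma^{\star\prime})=\big(y_{1,L+1}-\langle\Gamma^\star,Z_1\rangle\big)Z_1-\big(y'_{1,L+1}-\langle\Gamma^\star,Z_1'\rangle\big)Z_1'.\tag{A.10}$$
The dimension is fixed, and all moments of $Z$ and $g$ are bounded uniformly in $L$. So $M'/N-\Lambda I\to0$ and $\Gamma^\star-\Gamma^\circ\to0$ in probability. For $\Delta=\langle\Gamma^\star-\Gamma^{\star\prime},Z\rangle$, it follows that
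$$N\Lambda\,\Delta=\langle g_1-g_1',Z\rangle+o_{\mathbb P}(1).$$

As $L\to\infty$, we have $u\to w/D$. Hence $Z\to xw^\top/D$ and
$$g\to\Big(\frac{\lambda D^3}{1+\lambda D^3}\,w^\top x+\epsilon_{L+1}\Big)\frac{xw^\top}D$$
in law. The limit of $g$ has no atoms, so two independent copies differ almost surely. A fixed nonzero matrix is almost surely not orthogonal to $xw^\top$. Thus $N\Delta$ converges in law to an almost surely nonzero variable, and $\mathbb P(|\Delta|>2t_N)\to1$.

On that event, no output predicts within $t_N$ of both $\langle\Gamma^\star,Z\rangle$ and $\langle\Gamma^{\star\prime},Z\rangle$. Let $\pi_N$ be the probability in the proposition. Apply privacy conditionally on both data sets and on $Z$, and then average. This gives $1-\pi_N\le e\,\pi_N+\delta+o(1)$. ∎

### A.7 Auxiliary Lemmas

The first lemma is a standard consequence of hypercontractivity. It applies to $Z$, $g$, $S$, $U$ and their linear images, which have degree at most $16$ in the features, tasks and noises.

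**Lemma A.1.** *Let $F$ be a vector-valued polynomial of degree at most $16$ in independent Gaussian vectors and uniform spherical vectors. For $j\ge2$,*
$$\|F\|_{2j}\le C\|F\|_j,\qquad\|F\|_j\le j^C\|F\|_2,\qquad\mathbb P\big(\|F\|\ge\|F\|_j/2\big)\ge e^{-Cj}.$$

*Proof.* On each factor, let $T_t$ multiply the Hermite or spherical-harmonic component of degree $i$ by $t^i$. This operator is positive. For $1<j\le j'$, it is a contraction from $L_j$ to $L_{j'}$ when $t^2\le(j-1)/(j'-1)$. This is due to Beckner (1992) for spheres, and to Nelson and Bonami for Gaussian space and $\mathbb S^0$ (see O'Donnell, 2014). Both properties pass to products.

For $t\in[0,1/2]$ and $j\ge2$, we get $\|T_tF\|_{2j}\le\big\|T_t\|F\|\big\|_{2j}\le\|F\|_j$. The map $t\mapsto T_tF$ is a polynomial of degree at most $16$. Lagrange interpolation at $17$ fixed points of $[0,1/2]$ therefore bounds $F=T_1F$, which proves the first claim. Iteration gives the second. Paley–Zygmund applied to $\|F\|^j$ gives the third. ∎

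**Lemma A.2.** *Let $A$ be a fixed matrix and $j\ge2$.*

*(a) $\|x^\top A\omega\|_j\lesssim(\sqrt j\,\|A\|+j\|A\|_{\rm op})/D$, and $\|\langle A,\xi_1\rangle\|_2\le\|\langle A,g\rangle\|_2\lesssim b\|A\|/D$.*

*(b) $b_j\gtrsim\sqrt j\,b$, $\ \mathbb E\|\xi_1\|^2\ge2b^2/3$, and $b^2\ge m\,\mathbb Er^2/2$.*

*(c) If $D\ge2$ and $A$ is symmetric with trace zero, then $\|\langle A,g\rangle\|_j\gtrsim b_j\sqrt{j\wedge D}\,\|A\|/D$.*

*Proof.* Let $G_1,G_2$ be independent standard Gaussian vectors in $\mathbb R^D$.

(a) The norm and direction of a standard Gaussian vector are independent. Using this and then Gaussian concentration,
$$D\,\|x^\top A\omega\|_j\le\|G_1^\top AG_2\|_j\asymp\sqrt j\,\|AG_2\|_j\lesssim\sqrt j\,\big(\|A\|+\sqrt j\,\|A\|_{\rm op}\big).$$
By (F2), $\|\langle A,g\rangle\|_2\le b_4\|x^\top A\omega\|_4$. Finally $b_4\lesssim b$, by Lemma A.1.

(b) Condition on $X$. Write $r=s\chi$ and $u=a\chi+u_\perp$, where $\chi$ is standard normal and $u_\perp$ is centered and independent of $\chi$. Put $V=\mathbb E[\|u\|^2\mid X]$, so that $V\ge\max\{\|a\|^2,m/2\}$. Then
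$$\mathbb E[\|g\|^2\mid X]=s^2(V+2\|a\|^2),\qquad\|\mathbb E[g\mid X]\|^2=s^2\|a\|^2 .$$
These identities give the last two claims.

On $\{|\chi|\ge1\}$ we have $\mathbb E[\|u\|^2\mid X,\chi]\ge V$. Jensen's inequality yields
$$\mathbb E[\|g\|^j\mid X]\ge(s^2V)^{j/2}\,\mathbb E\big[|\chi|^j\mathbf 1\{|\chi|\ge1\}\big]\ge\big(cj\,\mathbb E[\|g\|^2\mid X]\big)^{j/2}.$$
Average over $X$ and use Jensen's inequality again.

(c) By (F2), we may replace $g$ by $OgO^\top$, with $O$ an independent Haar orthogonal matrix. Condition on $g$. Since $g$ has rank one, its symmetric part is
$$\pm\|g\|\big(\theta v_1v_1^\top-(1-\theta)v_2v_2^\top\big)$$
for orthonormal $v_1,v_2$ and some $\theta\in[1/2,1]$. Put $e_i=Ov_i$. As $\operatorname{tr}A=0$,
$$\mathbb E[e_2^\top Ae_2\mid e_1]=-\frac{e_1^\top Ae_1}{D-1}.$$
Conditional Jensen therefore gives $\|\langle A,g\rangle\|_j\ge\frac12b_j\|x^\top Ax\|_j$.

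Let $i=j\wedge D$. Then $\|x^\top Ax\|_j\ge\|x^\top Ax\|_i\gtrsim\|G_1^\top AG_1\|_i/D$, because $\|G_1\|_{2i}^2\lesssim D$. The difference $G_1^\top AG_1-G_2^\top AG_2$ has the law of $2G_1^\top AG_2$. Hence
$$\|G_1^\top AG_1\|_i\ge\|G_1^\top AG_2\|_i\gtrsim\sqrt i\,\|A\| .\qquad∎$$

**Lemma A.3.** *Suppose $\lambda\ge m/N$ or $N\ge192p$, and let $J=N\Lambda\|M^{-1}\|_{\rm op}$. Then*
$$\|U\|_2\lesssim N\Lambda\sqrt{N\wedge p}\;b,\qquad\|J\|_4\lesssim1,\qquad\mathbb P(J>C)\le e^{-N}.$$

*Proof.* Write $U=\sum_{i,k}H_i\xi_k$ with $H_i=z_iz_i^\top-\mu I$. Two terms with $i\ne k$ are uncorrelated unless they involve the same pair of prompts. By Lemmas A.1 and A.2(a),
$$\mathbb E\|H_1\xi_2\|^2\le\mathbb E\big[\|Z_1\|^2\langle Z_1,\xi_2\rangle^2\big]\lesssim m^2b^2/p .$$
The diagonal terms are independent, and $\|H_1\xi_1\|_2\lesssim mb$. Their mean is $\mathbb E[(\|Z\|^2-\mu)g]$. Pairing this mean with a unit matrix and using Lemma A.2(a) shows that its norm is $\lesssim mb/D$. Altogether,
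$$\|U\|_2\lesssim mb\,\big(N/D+\sqrt N\big).$$
The first claim follows from $m\le p\Lambda$ when $N\ge p$, and from $m\le N\Lambda$ when $N<p$.

If $N<192p$, then $\lambda\ge\mu/192$, and so $J\le193$. Otherwise we use Theorem 4 of Mourtada (2022), which states the following. Let $V\in\mathbb R^p$ satisfy $\mathbb EVV^\top=I$ and $\mathbb P(|\langle a,V\rangle|\le t)\le(Ct)^\alpha$ for all unit $a$ and all $t>0$, where $\alpha\in(0,1]$. If $N\ge6p/\alpha$, the sample second-moment matrix of $N$ independent copies obeys
$$\mathbb P(\lambda_{\min}\le t)\le(C't)^{\alpha N/6}\qquad(0<t<1),$$
with $C'$ depending only on $C$ and $\alpha$.

We verify the hypothesis for $V=Z/\sqrt\mu$. Let $Y$ be a centered Gaussian vector with $\mathbb E\|Y\|^2=1$ and covariance eigenvalues $a_i$. Then
$$\mathbb Ee^{-\|Y\|^2/(2s^2)}=\prod_i(1+a_i/s^2)^{-1/2}\le s,$$
so $\mathbb P(\|Y\|\le s)\le\sqrt e\,s$. For $\|A\|=1$, fact (F2) shows that $|\langle A,Z\rangle|/\sqrt\mu$ has the law of
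$$\frac{\|u\|}{\sqrt m}\cdot\|AG_2\|\cdot\frac{|G_1^\top AG_2|}{\|AG_2\|}\cdot\frac D{\|G_1\|\|G_2\|}.$$
Each of the four factors is at most $s$ with probability at most $Cs$. For the first three, this is the Gaussian bound just proved, together with (F1). For the last, it is Markov's inequality.

The hypothesis thus holds with $\alpha=1/4$. Since $J\le\max\{1,1/\lambda_{\min}\}$, we get $\mathbb P(J>t)\le(C'/t)^{N/24}$ for $t>1$. As $N/24\ge8$, both remaining claims follow. ∎

**Lemma A.4.** *Let $K$ be as in Section 3, and let $\zeta$ have density proportional to $e^{-\|\zeta\|_{(K)}}$. Then*
$$\mathbb E\exp\Big(\frac{\|\zeta\|}{2\sqrt K}\Big)\le\exp\Big(\frac{Cp}{\sqrt K}\Big).$$

*Proof.* For $s\ge1$, let $\|\cdot\|_{(s)}$ be the norm dual to $\max\{\|A\|,\sqrt s\,\|A\|_{\rm op}\}$, and let $\mathcal K_s$ be its unit ball. By duality,
$$\|T\|_{(s)}=\min_{T_1+T_2=T}\big(\|T_1\|+s^{-1/2}\|T_2\|_*\big).$$
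Put $a=1-1/(2\sqrt K)$. Take a minimizing decomposition for $s=K$, and use $\|T\|\le\|T_1\|+\|T_2\|_*$. This gives
$$\|T\|_{(K)}-\frac{\|T\|}{2\sqrt K}\ge a\|T_1\|+\frac{\|T_2\|_*}{2\sqrt K}\ge a\,\|T\|_{(4K)} .$$
The expectation in the lemma is therefore at most $a^{-p}\operatorname{vol}(\mathcal K_{4K})/\operatorname{vol}(\mathcal K_K)$, and $a^{-p}\le e^{p/\sqrt K}$.

The body $\mathcal K_K$ contains the Frobenius unit ball. Urysohn's inequality bounds the volume radius of a convex body by the spherical mean of its support function. So the volume ratio is at most $\bar w^{\,p}$, where
$$\bar w=\mathbb E\max\Big\{1,\ 2\sqrt K\,\frac{\|G\|_{\rm op}}{\|G\|}\Big\}$$
and $G$ is a standard Gaussian matrix.

If $K=1$, then $\bar w\le2$. Otherwise $K\le D/100$. By Gaussian concentration, $\|G\|_{\rm op}\le3\sqrt D$ and $\|G\|\ge0.6D$ with probability at least $1-2e^{-cD}$. On that event the maximum equals $1$, so $\bar w\le1+4\sqrt K\,e^{-cD}$. In both cases $\bar w\le1+C/\sqrt K$, which completes the proof. ∎
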